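# On Learning Polynomial Recursive Programs without Extra Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** P-finite automata are weighted automata whose weights are polynomials in the position of the letter being read. Buna-Marginean, Cheval, Shirmohammadi and Worrell showed that they are exactly learnable in polynomial time, with no guarantee that the output has as few states as the target. We determine what this guarantee costs in the degree of the weights. Given the number of states $n$ of the target and a bound $d\ge1$ on its degree, an equivalent automaton with $n$ states and degree $O(n^2d^2)$ can be learned in polynomial time. On the other hand, for every $\varepsilon>0$ it is NP-hard, over a four-letter alphabet, to distinguish functions that have an $n$-state automaton of degree $1$ from functions that have no $n$-state automaton of degree at most $n^{2-\varepsilon}$. Unless $\mathrm P=\mathrm{NP}$, the exponent of $n$ is therefore optimal among deterministic learners that run in polynomial time when given shortest counterexamples. In particular, no such learner is proper.

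## 1 Introduction

In Angluin's minimally adequate teacher (MAT) model, a learner identifies an unknown function through membership and equivalence queries [1]. The classical algorithms in this model also find a smallest representation of the target. This holds for deterministic automata [1], for weighted automata over a field [3], and for weighted automata over the integers [6]. When an automaton is read as a program, minimality means that the inferred program has no more variables than the program being observed.

Buna-Marginean, Cheval, Shirmohammadi and Worrell [6] extended polynomial-time learning to *P-finite automata*. These are tail-recursive programs that update their variables linearly, with coefficients that are polynomials in a step counter. Such an automaton has two size parameters: its *dimension* $n$, which is the number of states, and the *degree* $d$ of its weights. The analysis in [6] bounds the dimension of the learned automaton by $(L+1)n$, where $L$ is the length of the longest counterexample. It is natural to ask whether the learner can be made *proper*, so that it returns dimension $n$ and degree $d$, and otherwise how close it can come.

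The question needs a convention on running time. A learner that already knows the target can submit deliberately wrong hypotheses, force ever longer counterexamples, and so buy time for an exhaustive search (see [12] on such definitional issues). We call a deterministic learner *efficient* if, given $n$ and $d$ in unary,

1. it runs in time polynomial in its input, the size of the target and the length of the longest counterexample; and
2. it runs in time polynomial in its input and the size of the target whenever the teacher returns shortest counterexamples.

The classical learners satisfy both conditions. Our lower bound uses only the second.

**Contributions of this paper.** For fixed $d\geq 1$, and unless $\mathrm P=\mathrm{NP}$, the best degree that an efficient learner can guarantee without extra states is quadratic in $n$, up to a factor $n^{\varepsilon}$.

- The main contribution is a lower bound. For every $\varepsilon\in(0,1]$ there is $\delta>0$ such that it is NP-hard, over four letters, to distinguish functions with an automaton of dimension $n$ and degree $1$ from functions with no automaton of dimension at most $n+n^\delta$ and degree at most $n^{2-\varepsilon}$ (Theorem 5.6). Unless $\mathrm P=\mathrm{NP}$, no efficient learner meets even these relaxed bounds (Theorem 5.7).
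- We give an efficient learner that returns an automaton of dimension $n$ and degree at most $26n^2d^2$, over any alphabet and for any $d\ge1$ (Theorem 4.4).

We do not determine the optimal dependence on $d$, or whether the lower bound holds over fewer than four letters.

**Related Work.** The closest work is [6]. We use its learner as a subroutine, and Proposition 3.1 is a version of its bound on chains of modules. Aristote, van Gool, Petrişan and Shirmohammadi [2] learn weighted automata over number rings with at most one extra state, and show that saving this state requires solving the principal ideal problem. That obstruction is absent over $\mathbb Q[x]$.

Trade-offs between order and degree are well studied for scalar recurrences and differential equations [7], as are degree bounds [8] and minimisation of the order [5]. We know of no earlier hardness result for the trade-off considered here.

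Several of our tools are classical. Section 4.2 uses the Kronecker–Brunovský decomposition of a matrix pencil, in the spirit of Rosenbrock's structure theorem [10]. Section 5.1 is a discrete Hermite–Padé construction. Proposition 5.4 is a zero estimate of the kind used for differential equations [4]. Deriving hardness of proper learning from an NP-hard representation problem goes back to Pitt and Valiant [11].

## 2 Overview

### Trading Variables for Degree

The following program has two variables besides its counter. Its weights have degree $1$ and its size is $O(\log N)$.

```
def prog(y1, y2, x) =
  match read() with
  | None   -> return y1 + y2
  | Some a -> prog((N-x)*y1, 2*(N-x)*y2, x+1)
def main() = prog(1, 1, 1)
```

On input $a^t$ it returns $(1+2^t)(N-1)(N-2)\cdots(N-t)$, which is zero for $t\ge N$. One variable suffices for this function, because a polynomial final weight can interpolate $1+2^t$ on $0\le t<N$.

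The saving is expensive. Suppose that a one-state automaton for this function has transition weight $\mu$ and final weight $\beta$, both of degree at most $D$. Comparing consecutive outputs gives
$$(1+2^{t+1})(N-t-1)\,\beta(t+1)=(1+2^t)\,\mu(t+1)\,\beta(t+2)\qquad(0\le t<N).$$
The difference of the two sides is a nonzero expression $Q_1(t)+2^tQ_2(t)$ with $\deg Q_i\le 2D+1$. By Rolle's theorem it has at most $4D+3$ real zeros, so $D\ge (N-3)/4$.

Thus an automaton of minimum dimension can be exponentially larger than the target, as also happens for differential equations [5]. This is why we measure the learner against the dimension of the target itself.

### Rescaling on a Finite Horizon

Multiplying all transitions of an automaton by $\lambda$ multiplies the weight of a word $w$ by $\lambda^{|w|}$. If only words of one length $T$ have nonzero weight, the initial vector can absorb this factor. The components of such an automaton can therefore be rescaled independently. A good choice of scalars makes states of different components behave identically, so that they can be merged. We arrange that finding the best scalars is the maximum cut problem.

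Weights of degree about $T$ can imitate any rescaling, as in the example. We show that weights of much smaller degree cannot. The quadratic bound arises because $O(m)$ states of degree $1$ suffice to select the length $T=m^2-1$. The main difficulty is that these auxiliary states far outnumber the states that encode the graph. We must show that a competing automaton cannot put them to other uses.

## 3 Background on P-finite Automata

A P-finite automaton $\mathcal A=(\boldsymbol\alpha,\mu,\boldsymbol\beta)$ of dimension $n$ over $\Sigma$ has $\boldsymbol\alpha\in\mathbb Q^{1\times n}$, $\mu(\sigma,x)\in\mathbb Q[x]^{n\times n}$ for $\sigma\in\Sigma$, and $\boldsymbol\beta\in\mathbb Q[x]^{n}$. Its degree is the largest degree of an entry, and polynomials are encoded by their lists of coefficients. Put
$$\mu(\sigma_1\cdots\sigma_t,x)=\mu(\sigma_1,x)\cdots\mu(\sigma_t,x+t-1),\qquad [\![\mathcal A]\!](w)=\boldsymbol\alpha\mu(w,1)\boldsymbol\beta(|w|+1).$$

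Words act on column vectors $\boldsymbol v\in\mathbb Q(x)^n$ by
$$(w\cdot\boldsymbol v)(x)=\mu(w,x)\,\boldsymbol v(x+|w|).$$
This is a left action. It is semilinear, meaning that $w\cdot(R\boldsymbol v)=R(x+|w|)\,(w\cdot\boldsymbol v)$ for $R\in\mathbb Q(x)$. A subspace is *invariant* if every letter maps it into itself.

Functions $g:\Sigma^*\to\mathbb Q$ form a $\mathbb Q[x]$-module under $(xg)(u)=(|u|+1)g(u)$. For a polynomial vector $\boldsymbol v$ define
$$\varphi(\boldsymbol v)(u)=\boldsymbol\alpha\mu(u,1)\boldsymbol v(|u|+1).$$
The map $\varphi=\varphi_{\mathcal A}$ is $\mathbb Q[x]$-linear, and $\varphi(w\cdot\boldsymbol v)(u)=\varphi(\boldsymbol v)(uw)$. In particular, if $f=[\![\mathcal A]\!]$ then $\varphi(w\cdot\boldsymbol\beta)$ is the function $f_w:u\mapsto f(uw)$.

Let $F_t$ be the span of the vectors $\boldsymbol\alpha\mu(u,1)$ with $|u|=t$. Let $N_t$ be the space of row vectors that annihilate $(w\cdot\boldsymbol\beta)(t+1)$ for every $w$. Write $\operatorname{rk}_t(f)$ for the rank of the matrix $(f(uw))_{u\in\Sigma^t,\,w\in\Sigma^*}$. Then
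$$\operatorname{rk}_t(f)=\dim F_t-\dim(F_t\cap N_t)\le\min(\dim F_t,\ n-\dim N_t).\tag{1}$$

We extend $f$, $\mu$ and the action linearly to $\mathbb Q$-linear combinations of words of a common length. Such a combination $o$ is an *identity of $f$* if $f(uow)=0$ for all words $u,w$.

**Proposition 3.1** (after [6]). *Let $\mathcal A$ have dimension $n$ and degree at most $d$. Let $\boldsymbol v\in\mathbb Q[x]^n$ have degree at most $j$, and put $e=n(j+d(n-1))$. Let $M$ be the $\mathbb Q[x]$-module generated by all $w\cdot\boldsymbol v$.*

1. *Some linearly independent vectors $w\cdot\boldsymbol v$ with $|w|<n$ generate a submodule $M'$ with $\dim_{\mathbb Q}M/M'\le e$.*
2. *The vectors $w\cdot\boldsymbol v$ with $|w|\le n+e$ generate $M$.*
3. *If $\varphi(\boldsymbol v)$ vanishes on all words of length at most $n+e$, then it is zero.*

*Proof.* Let $M_i$ be generated by the $w\cdot\boldsymbol v$ with $|w|\le i$. The chain of the $M_i$ is stationary as soon as two consecutive terms agree, and so is the chain of their $\mathbb Q(x)$-spans. Hence $M_{n-1}$ has the same rank as $M$. Let $M'$ be generated by a maximal independent set of its generators.

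Then $M/M'$ lies in the torsion submodule of $\mathbb Q[x]^n/M'$. By the Smith normal form, the dimension of that submodule is at most the degree of a nonzero maximal minor of the chosen vectors, which is at most $e$. This proves the first two items. The third follows from $\varphi(\boldsymbol v)(w)=\boldsymbol\alpha\,(w\cdot\boldsymbol v)(1)$. ∎

Words whose forward vectors span $F_{t+1}$ can be selected among the one-letter extensions of such words for $F_t$. Applying this and Proposition 3.1 to the difference of two automata, we can decide equivalence and find a shortest counterexample in polynomial time.

## 4 Learning without Extra States

Fix an automaton $\mathcal A$ of dimension $n$ and degree at most $d$, where $d\ge1$, and let $f=[\![\mathcal A]\!]$. For a $\mathbb Q$-subspace $V$ of a $\mathbb Q[x]$-module, write $P_jV=V+xV+\dots+x^jV$. Put
$$e=n^2d,\qquad \Delta=d(n+e+2),\qquad i=2e+\Delta,\qquad s=i+\Delta .$$
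Then $i+2s\le26n^2d^2$. Let $U$ be the $\mathbb Q$-span of the vectors $w\cdot\boldsymbol\beta$ with $|w|\le n+e$, and let
$$\widetilde W=P_iU,\qquad W=\varphi(\widetilde W).$$
The learner cannot see $\widetilde W$, but the space $W$ depends only on $f$, $n$ and $d$.

### 4.1 A Space of Backward Vectors

**Proposition 4.1.** *All vectors of $\widetilde W$ have degree less than $s$. Moreover, $\sigma\cdot\widetilde W\subseteq P_i\widetilde W$ for every letter $\sigma$, and $\dim P_1\widetilde W\le\dim\widetilde W+n$.*

*Proof.* Vectors of $U$ have degree at most $\Delta-d$, which gives the first assertion. Take $M$ and $M'$ from Proposition 3.1 with $\boldsymbol v=\boldsymbol\beta$ and $j=d$.

We claim that $\widetilde W$ contains every $\boldsymbol b\in M$ of degree at most $\Delta$. The module $M/M'$ is generated by $U$ and has dimension at most $e$. By the Cayley–Hamilton theorem, $\boldsymbol b=\boldsymbol u+\boldsymbol b'$ with $\boldsymbol u\in P_eU$ and $\boldsymbol b'\in M'$. Here $\deg\boldsymbol b'\le e+\Delta$. The chosen basis of $M'$ lies in $U$ and has degree at most $nd$. By Cramer's rule, the coordinates of $\boldsymbol b'$ in this basis have degree at most $2e+\Delta=i$. This proves the claim.

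The claim gives $\sigma\cdot U\subseteq\widetilde W$, and hence the second assertion. It also gives $U\cap xM\subseteq x\widetilde W$. Since $P_1\widetilde W=U+x\widetilde W$, the space $P_1\widetilde W/x\widetilde W$ is a quotient of $U/(U\cap xM)$. The latter embeds in $M/xM$, which has dimension at most $n$. ∎

### 4.2 Choosing the States

**Proposition 4.2.** *There are $n$ functions in $W$ whose span $V$ satisfies $W\subseteq P_{2s}V$.*

*Proof.* Put $r=\dim P_1W-\dim W$ and $k=n-r$. Define
$$W_j=\{g\in W: xg,\dots,x^jg\in W\},\qquad W_\infty=\textstyle\bigcap_jW_j.$$
Multiplication by $x$ induces injections $W_{j+1}/W_{j+2}\to W_j/W_{j+1}$, and $\dim W_0/W_1=r$. Choosing complements to the images, as for the Jordan form, gives functions $g_1,\dots,g_r$ and lengths $a_1,\dots,a_r\geq1$ such that the $x^jg_l$ with $0\le j<a_l$ form a basis of $W$ modulo $W_\infty$.

We need two bounds. First, for $t\in\mathbb Q$ the space $P_1W/(x-t)W$ has dimension $r+\dim\ker(x-t)|_W$. It is a quotient of $P_1\widetilde W/(x-t)\widetilde W$, which has dimension at most $n$. Hence $k\ge0$, and every eigenspace of $x$ in $W_\infty$ has dimension at most $k$.

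Second, consider the map
$$W^{s+1}\to(P_1W)^s,\qquad (h_0,\dots,h_s)\mapsto(xh_0-h_1,\dots,xh_{s-1}-h_s).$$
Its kernel is isomorphic to $W_s$, so its cokernel has dimension $sr-\dim W+\dim W_s$. The corresponding map for $\widetilde W$ is injective, because degrees in $\widetilde W$ are less than $s$. The cokernel of that map has dimension at most $sn-\dim\widetilde W$, and it surjects onto the first cokernel. Since $\dim W\le\dim\widetilde W$, we obtain
$$\dim W_\infty+\sum_l\max(a_l-s,0)\le\dim W_s\le sk.\tag{2}$$

Some nonzero polynomial annihilates $W_\infty$. Its functions are therefore supported on finitely many lengths, and $x$ is diagonalisable on it with integer eigenvalues. List an eigenbasis with equal eigenvalues adjacent, and deal it cyclically into $k$ groups. (If $k=0$ then $W_\infty=0$.) By the two bounds, each group has at most $s$ members, and their eigenvalues are distinct. Let $y_1,\dots,y_k$ be the sums of the groups. By interpolation, $W_\infty=P_{s-1}\langle y_1,\dots,y_k\rangle$.

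Put $k_l=\lfloor\max(a_l-s,0)/s\rfloor$. Then $\sum_lk_l\le k$ by (2), and $k_ls<a_l<(k_l+2)s$. Define
$$g_{l,0}=g_l,\qquad g_{l,j}=x^sg_{l,j-1}+y\quad(1\le j\le k_l),$$
where each step uses a fresh $y$ from the list $y_1,\dots,y_k$. Note that $g_{l,j}\in x^{js}g_l+W_\infty\subseteq W$.

Let $V$ be spanned by the $g_{l,j}$ and the unused members of the list. These are $r+k=n$ functions. Every $y_j$ lies in $P_sV$, so $W_\infty\subseteq P_{2s}V$. Finally, every $x^{j'}g_l$ with $j'<a_l$ is congruent modulo $W_\infty$ to some $x^{j''}g_{l,j}$ with $j''<2s$. ∎

### 4.3 Exact Learning

**Theorem 4.3.** *There are a polynomial $\Lambda(n,d)$ and a polynomial-time procedure with the following property. The input consists of $n,d\ge1$ in unary and an automaton $\mathcal A'$. Suppose that $\mathcal A'$ agrees, on all words of length at most $\Lambda(n,d)$, with a function $f$ that has an automaton of dimension $n$ and degree at most $d$. Then the output is an automaton for $f$ of dimension $n$ and degree at most $26n^2d^2$.*

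*Proof.* Let $h_1,\dots,h_n$ be the functions of Proposition 4.2. By Proposition 4.1, the function $f$ and all functions $u\mapsto h_j(u\sigma)$ lie in $P_iW\subseteq P_{i+2s}V$. So there are polynomials of degree at most $i+2s$ with
$$h_j(u\sigma)=\sum_l h_l(u)\,\mu''(\sigma,|u|+1)_{l,j},\qquad f(u)=\sum_l h_l(u)\,\beta''_l(|u|+1).$$
With initial vector $(h_l(\varepsilon))_l$, these define the required automaton.

It remains to compute it. The construction takes place in the span $\mathcal E$ of the functions $x^jf_w$ with $j\le2i+2s$ and $|w|\le n+e+1$. By Proposition 3.1, an element of $\mathcal E$ is determined by its values on words of length at most $\Lambda_0$, for a polynomial $\Lambda_0(n,d)$. Put $\Lambda=\Lambda_0+n+e+1$, so that $\mathcal A'$ supplies all these values.

Compute a set $\mathcal R$ of words whose forward vectors in $\mathcal A'$ span $F_t$ for each $t\le\Lambda_0$. Restriction to $\mathcal R$ is then injective on $\mathcal E$. Similarly, for each length up to $n+e$, compute words whose backward vectors in $\mathcal A'$ span, over $\mathbb Q$, those of all words of that length. There are polynomially many, since these vectors have polynomially bounded degree. The corresponding functions $f_w$ span $\varphi(U)$.

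We now have a spanning set of $W$ inside $\mathbb Q^{\mathcal R}$, where $x$ acts as a diagonal matrix. The shift by $\sigma$ sends $x^jf_w$ to $(x+1)^jf_{\sigma w}$. Each $W_j$ with $j\le\dim W$ is the solution space of one linear system of polynomial size. The complements, the eigenbasis and the weights are likewise found by linear algebra in polynomial time. ∎

**Theorem 4.4.** *There is an efficient learner that, given the dimension $n$ of the target and a bound $d\ge1$ on its degree, returns an equivalent automaton of dimension $n$ and degree at most $26n^2d^2$.*

*Proof.* The learner of [6] returns some automaton for the target. Its analysis bounds the time used at any point by a polynomial in the size of the target and the longest counterexample received so far. Run it, and apply Theorem 4.3 to its output.

In addition, whenever a hypothesis receives a counterexample longer than $\Lambda(n,d)$, run the procedure of Theorem 4.3 on that hypothesis for its allotted time. If it produces an automaton within the stated bounds, submit this automaton as an equivalence query. Stop if it is accepted, and resume otherwise.

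The first condition of efficiency is preserved. If counterexamples are shortest, then the first such attempt succeeds. All earlier counterexamples have length at most $\Lambda(n,d)$, and the last has polynomial length by Proposition 3.1. This gives the second condition. ∎

## 5 Hardness below Quadratic Degree

### 5.1 A Pulse Automaton

**Proposition 5.1.** *Let $m\ge2$ and $T=m^2-1$. In time polynomial in $m$ one can construct a unary automaton $\mathcal P$ of degree $1$, with between $m+1$ and $2m+1$ states, that has the following properties.*

1. *Its output is $1$ at length $T$ and $0$ at every other length.*
2. *It has a state $g$ with initial weight $1$ and final weight $0$, whose only incoming transition is a loop of weight $T+1-x$.*
3. *Its transition matrix $\mu_{\mathcal P}(x)$ is triangular. The diagonal entries of the states other than $g$ form a set $\Omega$ of positive constants with $\Omega\cap2\Omega=\emptyset$.*
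4. *If it is started at any length in a nonzero configuration with $g$-component zero, then its output at length $t$ from then on is $\sum_{\omega\in\Omega}Q_\omega(t)\omega^t$, for polynomials $Q_\omega$ that are not all zero.*

*Proof.* Let $\eta_j=2j+1$ and $\omega_i=(2i+1)/\rho$ for $1\le i,j\le m$, where $\rho>4m+2$ is an integer to be chosen. These $2m$ numbers and their doubles are all distinct. For a matrix $C\in\mathbb Q^{m\times m}$, consider the system
$$\begin{aligned}
g(t+1)&=(T-t)\,g(t),\\
y_i(t+1)&=\omega_iy_i(t)+g(t),\\
z_j(t+1)&=\eta_jz_j(t)+(t+1)z_{j-1}(t)+\textstyle\sum_iC_{ij}y_i(t),
\end{aligned}$$
with $g(0)=1$, $z_0=0$ and output $z_m(t)$. Fix the remaining initial values by requiring $y(T+1)=z(T+1)=0$ and solving backwards. Then the whole configuration vanishes after length $T$.

The first property now amounts to $m^2$ linear equations, on $z_m(0),\dots,z_m(T)$, in the $m^2$ entries of $C$. We have
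$$y_i(t)=-\sum_{t'=t}^Tg(t')\,\omega_i^{t-t'-1},\qquad z(t)=\bigl(z(t+1)-y(t)C\bigr)J(t+1)^{-1},$$
where $J(x)$ has the $\eta_j$ on its diagonal and $x$ on its superdiagonal. So the coefficient of $C_{ij}$ in $z_m(t)$ is a polynomial in $\rho$ of degree $T-t+1$, with leading term
$$g(T)\,\omega_i^{t-T-1}\,\frac{(-t-1)^{m-j}}{\eta_j\cdots\eta_m}.$$

The determinant of the system is thus a polynomial in $\rho$ of degree at most $m^4$. Its top coefficient is a nonzero multiple of the determinant with entries $(2i+1)^t(t+1)^{m-j}$, with rows indexed by $t$ and columns by $(i,j)$. This is a confluent Vandermonde determinant, so it is nonzero. Hence one of the first $m^4+1$ admissible values of $\rho$ makes the system invertible. Solve for $C$, and delete each $y_i$ whose row of $C$ is zero.

For the last property, note that $Q(t)\mapsto\omega Q(t+1)-\eta Q(t)$ is a degree-preserving bijection on polynomials whenever $\omega\ne\eta$. Take a state other than $g$, with diagonal entry $\omega$. There is then a solution in which this state has value $\omega^t$, the states it does not lead to are zero, and each $z_j$ is $\omega^t$ times a polynomial. After the first nonzero $z_j$, the degrees of these polynomials increase by exactly one at each step. Hence $z_m\ne0$. By triangularity, these solutions form a basis of the configurations with $g=0$ at every length. ∎

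In passing, Proposition 5.1 shows that the quadratic bound on the length of a shortest witness of nonzeroness, obtained in [6], is tight for degree $1$ up to a constant factor.

### 5.2 From Cuts to Automata

It is NP-complete to decide whether a simple graph has a cut with at least a given number of edges [9]. Take an instance with $h\ge2$ edges, no isolated vertices, and a threshold between $1$ and $h$. Replace each edge by $h$ parallel edges. We obtain a multigraph $G=(V,E)$ with $|E|=h^2$ and a number $\kappa$ with $h\le\kappa\le h^2$. It is NP-hard to distinguish whether the maximum cut of $G$ is at least $\kappa$ or at most $\kappa-h$. Put
$$s=4|E|-\kappa+h-1.$$

Each edge gives two opposite *arcs*. Let $S$ consist of $2s^2+s+1$ copies of each vertex, which we call *sinks*. Identify the arcs and sinks with distinct integers, forming a set $\Theta$ of size $p$. If the sink $q$ is a copy of an endpoint of the arc $i$, we call them *incident*. We then set $\gamma_{iq}=2$ if that endpoint is the tail, and $\gamma_{iq}=1$ if it is the head.

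The alphabet is $\{a,b,c,\#\}$. For $\theta\in\Theta$ put
$$\pi_\theta=\prod_{\theta'\in\Theta\setminus\{\theta\}}(c-\theta'a),$$
with the factors in a fixed order. This is a combination of words of length $p-1$.

**Stars.** For each sink $q$ we define an automaton $\mathcal X_q$ with constant matrices $X_q(\sigma)$. It has a state $q$ of final weight $1$, and a state $(i,q)$ of initial weight $1$ for each incident arc $i$. Its transitions are as follows, and all other weights are zero.

| Letter | Transitions |
|---|---|
| $a$ | a loop of weight $\gamma_{iq}$ at $(i,q)$, and a loop of weight $1$ at $q$ |
| $c$ | a loop of weight $i\gamma_{iq}$ at $(i,q)$, and a loop of weight $q$ at $q$ |
| $b$ | $(i,q)\to q$ with weight $1$ |

The matrix $X_q(\pi_\theta)$ is diagonal. Its entry at $(i,q)$ is nonzero exactly when $\theta=i$, and its entry at $q$ is nonzero exactly when $\theta=q$.

**Blocks.** Take $\mathcal P$ from Proposition 5.1, with $m$ to be fixed later. For $\lambda\in\{1,2\}$, the *block* $(q,\lambda)$ is the tensor product of $\mathcal X_q$ and $\mathcal P$, with transition matrices $\lambda X_q(\sigma)\otimes\mu_{\mathcal P}(x)$ and with its initial vector multiplied by $\lambda^{-T}$. For both values of $\lambda$, it computes $[\![\mathcal X_q]\!]$ on words of length $T$ and zero on all other words.

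States with second component $g$ are *transient*, and the other states of a block are *permanent*. No transition leads from a permanent state to a transient one. Number the permanent states of all blocks $1,\dots,\nu$.

**The automata $\mathcal A_\lambda$.** Let $\lambda:V\to\{1,2\}$. For each copy $q$ of each vertex $v$, the automaton $\mathcal A_\lambda$ contains the whole block $(q,\lambda(v))$. It also contains the permanent part of the other block of $q$, with initial weights zero.

Finally, $\mathcal A_\lambda$ has *loader* states $L_0,\dots,L_{\nu-1}$ of final weight zero. The state $L_0$ has initial weight $1$ and a $b$-loop of weight $1$; the other loader states have initial weight zero. On $\#$, the state $L_{j-1}$ goes with weight $1$ to the permanent state $j$ and, if $j<\nu$, also to $L_j$.

By linearity in the initial vector, all the automata $\mathcal A_\lambda$ compute the same function $f$. Write $\mathcal A$ for the one with $\lambda\equiv1$, and put
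$$n=2\nu+|S|+4|E|-\kappa .$$

**Proposition 5.2.** *If $G$ has a cut of size at least $\kappa$, then $f$ has an automaton of dimension $n$ and degree $1$, whose size is polynomial in $h$ and $m$.*

*Proof.* Let $\lambda$ describe the cut. Let $q$ be a copy of $v$. In $\mathcal A_\lambda$, the transient state $((i,q),g)$ has final weight zero and no incoming transitions except its loops. The weights of these loops depend only on the pair $(i,\lambda(v)\gamma_{iq})$.

States with the same pair can be replaced by one state with initial weight $1$ and the same loops. This state inherits their other outgoing transitions, each multiplied by the initial weight of its old source.

An arc from $u$ to $v$ leaves one such state if $2\lambda(u)=\lambda(v)$, and two otherwise. The equality holds for exactly one arc of each cut edge. So at most $4|E|-\kappa$ of these states remain, besides the $|S|$ states $(q,g)$ and the $2\nu$ permanent and loader states. Pad with unused states if necessary. ∎

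We next record what $f$ forces on any automaton that computes it. Let $I$ be the set of integers $t$ with $\nu+2\le t\le T-2p$.

**Proposition 5.3.**

1. *For $t\in I$ we have $N_t=0$ in $\mathcal A$, and $\operatorname{rk}_t(f)\ge2\nu+|S|$. For all $t\ge\nu+2$ we have $\operatorname{rk}_t(f)\ge2\nu$.*
2. *For all $\theta\in\Theta$ and all incident $i,q$, the following are identities of $f$, of length at most $2p$:*
$$ac-ca,\qquad(c-\theta a)\pi_\theta,\qquad\pi_i(ab-\gamma_{iq}ba)\pi_q.\tag{3}$$

*Proof.* Let $t\ge\nu+2$. The words $b^{t-j-1}\#^ja$ with $1\le j\le\nu$ reach a basis of the vectors supported on permanent states, because $a$ acts invertibly on these vectors and kills the loader. The words $b^{t-j}\#^j$ with $0\le j<\nu$ then show that $F_t$ contains the unit vectors of the loader states as well. If $t\in I$, the combination $b\pi_qa^{t-p}$ reaches a vector whose only nonzero transient entry is at $(q,g)$. Hence $\dim F_t\ge2\nu+|S|$ for $t\in I$.

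Now let $\boldsymbol\xi\in N_t$, and suppose that $t\le T-2p$ or that $\boldsymbol\xi$ vanishes on the transient states. We show in three steps that $\boldsymbol\xi=0$. By (1), this proves the first item.

*States with first component a sink $q$.* In this step the bound $t\le T-p$ suffices. Write the part of $\boldsymbol\xi$ on these states in block $(q,1)$ as $\zeta$ times the configuration of $\mathcal P$ at length $t$, plus a configuration with $g=0$. If $\boldsymbol\xi$ vanishes on the transient states, take $\zeta=0$. Reading $\pi_qa^j$ up to a total length $t'\ge t+p-1$ gives a fixed nonzero multiple of
$$\zeta\,[t'=T]+\sum_{\omega\in\Omega}Q_\omega(t')\,\omega^{t'}+\sum_{\omega\in\Omega}Q'_\omega(t')\,(2\omega)^{t'},$$
where the second sum comes from block $(q,2)$. This expression vanishes for all large $t'$, and the bases are distinct. So all the polynomials vanish, and by Proposition 5.1 both configurations with $g=0$ are zero. If $t\le T-p$, taking $t'=T$ gives $\zeta=0$.

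*States with first component $(i,q)$.* Reading $\pi_ib$ takes $\boldsymbol\xi$ into $N_{t+p}$. It moves these entries of $\boldsymbol\xi$ injectively to the states with first component $q$ in the same block. They vanish by the first step.

*Loader states.* The vector $\boldsymbol\xi$ is now supported on the loader. Reading $\#a$ maps it injectively to a vector of $N_{t+2}$ supported on permanent states. That vector is zero by the first two steps.

For the second item, let $o$ be one of the combinations (3). Then $X_{q'}(o)=0$ for every sink $q'$. Since all words in $o$ have the same length, $o$ acts as zero on every block. Each of these words avoids $\#$ and contains $a$ or $c$, so $o$ also acts as zero on the loader. ∎

### 5.3 From Automata to Cuts

An identity of $f$ need not hold for the matrices of an automaton that computes $f$. The next proposition shows that, if the degree is low and the dimension is nearly optimal, short identities do hold on a subquotient that retains most of the finitely supported behaviour. It applies to any function $f$ and is proved in Appendix A.

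For an automaton $\mathcal H$, let $\mathcal T$ be the $\mathbb Q(x)$-span of the polynomial vectors $\boldsymbol v$ for which $\varphi_{\mathcal H}(\boldsymbol v)$ has finite support. This subspace is invariant.

**Proposition 5.4.** *Let $\mathcal H$ compute $f$ and have dimension $n'$ and degree at most $D$, where $D\ge1$. Let $1\le s\le k$, $\ell_0\ge1$ and $\ell=\ell_0+k$. Suppose that $\operatorname{rk}_t(f)\ge n'-k$ for all large $t$, and that $\operatorname{rk}_t(f)\ge n'-s$ on an interval $I$ of at least $20\ell^4D$ lengths. Then $\dim\mathcal T\le k$. Moreover, there are invariant subspaces $K\subseteq Z\subseteq\mathcal T$ and a length $t_0$ with $t_0,t_0+2\ell\in I$ such that:*

1. *$\dim\mathcal T/Z\le2s^2$;*
2. *every identity of $f$ of length at most $\ell_0$ acts as zero on $Z/K$;*
3. *for every polynomial vector $\boldsymbol v\in K$, the function $\varphi_{\mathcal H}(\boldsymbol v)$ vanishes on words of length $t_0$.*

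We return to the function $f$ of Section 5.2, and set $k=|S|+s$, $\ell_0=2p$ and $\ell=\ell_0+k$. None of these numbers depends on $m$.

**Proposition 5.5.** *Let $D\ge1$ and $|I|\ge20\ell^4D$. If $f$ has an automaton $\mathcal H$ of dimension at most $n+h-1$ and degree at most $D$, then $G$ has a cut of size greater than $\kappa-h$.*

*Proof.* Pad $\mathcal H$ to dimension $n+h-1=2\nu+|S|+s$. By Proposition 5.3 we can apply Proposition 5.4. Put $Y=Z/K$ and $\chi=\dim\mathcal T/Z\le 2s^2$. Then $\dim Y\le k-\chi$, and the combinations (3) act as zero on $Y$.

*Decomposing $Y$.* Let $e_\theta=a^k\pi_\theta$ and $Y_\theta=e_\theta\cdot Y$. Since $\dim Y\le k$, the letter $a$ acts bijectively on $a^k\cdot Y$. The letter $c$ commutes with $a$, so $a^{-1}c$ is a $\mathbb Q(x)$-linear operator on $a^k\cdot Y$. By (3), the space $Y_\theta$ is stable under $a$ and lies in the $\theta$-eigenspace of this operator. Hence
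$$\sum_{\theta\in\Theta}\dim Y_\theta\le|S|+s-\chi.\tag{4}$$

*Most sinks survive in $Y$.* Let $t_1=t_0+2k+2p-1$, which lies in $I$. Let $G_q(w)=g(|w|)\,[\![\mathcal X_q]\!](w)$ be the weight that $\mathcal A$ places on the state $(q,g)$ after reading $w$. This function has finite support.

Since $N_{t_1}=0$ in $\mathcal A$, the vectors $w\cdot\boldsymbol\beta_{\mathcal A}$ span the whole space when evaluated at $t_1+1$. By Cramer's rule, some polynomial combination of them is $Q(x)$ times the unit vector of $(q,g)$, where $Q(t_1+1)=1$. Let $\boldsymbol\tau_q$ be the same combination of the vectors $w\cdot\boldsymbol\beta_{\mathcal H}$. Both automata compute $f$, so $\varphi_{\mathcal H}(\boldsymbol\tau_q)=QG_q$. In particular $\boldsymbol\tau_q\in\mathcal T$.

Consider the module of all $(\psi_q)\in\mathbb Q[x]^S$ with $\sum_q\psi_q\boldsymbol\tau_q\in Z$. The quotient by this module embeds in $\mathcal T/Z$, so it is torsion-free of rank at most $\chi$. The module is therefore a direct summand, and its values at $t_1+1$ span a space of dimension at least $|S|-\chi$. Call $q$ *live* if some element of the module has $\psi_q(t_1+1)\ne0$. At least $|S|-\chi$ sinks are live.

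Let $q$ be live, with witness $\boldsymbol v=\sum_{q'}\psi_{q'}\boldsymbol\tau_{q'}\in Z$, and let $i$ be an incident arc. The combination $a^{t_0}e_ibe_q$ has length $t_1$, and $G_{q'}$ is nonzero on it exactly when $q'=q$. Therefore
$$\varphi_{\mathcal H}(e_ibe_q\cdot\boldsymbol v)(a^{t_0})=\psi_q(t_1+1)\,G_q(a^{t_0}e_ibe_q)\ne0.$$
It follows that $e_ibe_q\cdot\boldsymbol v\notin K$. In other words, $e_ib$ induces a nonzero map $Y_q\to Y_i$. In particular $Y_q\neq0$, and (4) gives
$$\sum_{\text{arcs }i}\dim Y_i+\sum_{q\text{ live}}(\dim Y_q-1)\le s.\tag{5}$$

*Reading off the cut.* At most $2s^2$ sinks are not live, and at most $s$ live sinks have $\dim Y_q>1$. So every vertex $v$ has a live copy $q$ for which $Y_q$ is spanned by a single vector $\boldsymbol y_v$. Write $a\cdot\boldsymbol y_v=R_v(x)\boldsymbol y_v$, where $R_v\ne0$. Let $\lambda_v\in\mathbb Q\setminus\{0\}$ be the leading coefficient of $R_v$, that is, the ratio of the leading coefficients of its numerator and denominator.

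For each incident arc $i$, the vector $\boldsymbol y_{iv}=e_ib\cdot\boldsymbol y_v$ is a nonzero element of $Y_i$. Since $\boldsymbol y_v\in\pi_q\cdot Y$, the identities (3) give
$$a\cdot\boldsymbol y_{iv}=e_iab\cdot\boldsymbol y_v=\gamma_{iq}\,e_iba\cdot\boldsymbol y_v=\gamma_{iq}R_v(x+k+p)\,\boldsymbol y_{iv}.$$
Multiplying a vector by a nonzero $R\in\mathbb Q(x)$ multiplies such an eigenvalue by $R(x+1)/R(x)$, which has leading coefficient $1$. Hence, if $i$ is an arc from $u$ to $v$ with $\dim Y_i=1$, then $2\lambda_u=\lambda_v$.

All $2|E|$ spaces $Y_i$ are nonzero. By (5), at least $4|E|-s=\kappa-h+1$ of them have dimension one. Two opposite arcs cannot both satisfy their equations, so these arcs come from distinct edges. All these edges are cut when $V$ is split according to the parity of the $2$-adic valuation of $\lambda_v$. ∎

**Theorem 5.6.** *For every $\varepsilon\in(0,1]$ there is $\delta>0$ such that the following problem is NP-hard. Given a P-finite automaton of degree $1$ over four letters and a number $n$ in unary, distinguish between these cases:*

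- *there is an equivalent automaton of dimension $n$ and degree $1$, of size polynomial in the input;*
- *there is no equivalent automaton of dimension at most $n+n^\delta$ and degree at most $n^{2-\varepsilon}$.*

*Proof.* There is an absolute integer constant $c_0\ge1$ such that $40\ell^4\le h^{c_0}$, and such that $n$ and $\nu+2p+2$ are at most $h^{c_0}m$. Let $c_1=\lceil3c_0/\varepsilon\rceil$, $m=h^{c_1}$ and $D=\lfloor n^{2-\varepsilon}\rfloor$. Then
$$20\ell^4D\le\tfrac12h^{3c_0}m^{2-\varepsilon}\le\tfrac12m^2\le m^2-(\nu+2p+2)=|I|.$$
For $\delta=1/(2c_0+2c_1)$ we have $n^\delta<h$. The pair $(\mathcal A,n)$ is computable in time polynomial in $h$, and Propositions 5.2 and 5.5 give the two cases. ∎

### 5.4 Exact Learning

**Theorem 5.7.** *Let $\varepsilon$ and $\delta$ be as in Theorem 5.6, and fix $d\ge1$. Unless $\mathrm P=\mathrm{NP}$, no efficient learner returns, for every four-letter target of dimension $n$ and degree at most $d$, an equivalent automaton of dimension at most $n+n^\delta$ and degree at most $n^{2-\varepsilon}$. This holds even if the learner's intermediate hypotheses are arbitrary P-finite automata.*

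*Proof.* Given an instance $(\mathcal A,n)$ of Theorem 5.6, run the learner on input $n,d$. Answer its queries from $\mathcal A$, returning shortest counterexamples. By Section 3, each answer takes polynomial time.

In the first case of Theorem 5.6 there is a target of polynomial size, so the learner halts within a fixed polynomial number of steps. Stop it after that many steps. Accept if it has returned an automaton that is equivalent to $\mathcal A$ and meets the stated bounds. This test accepts in the first case and cannot accept in the second. ∎

## A Proof of Proposition 5.4

All notation refers to $\mathcal H$. Choose a basis of $\mathcal T$ consisting of polynomial vectors whose functions have finite support. For large $t$, their values at $t+1$ are independent and are annihilated by $F_t$. By (1), $F_t$ has codimension at most $k$. Hence $\dim\mathcal T\le k$.

For $t\in I$, equation (1) gives $\operatorname{codim}F_t\le s$ and $\dim N_t\le s$. Put $I_j=\{t\in I:t+j\ell\in I\}$ for $j=1,2$. Both sets have at least $18\ell^4D$ elements. Note also that $s+1\le\ell$.

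**Step 1: identities have small rank.** Let $\mathfrak a$ be the $\mathbb Q$-space of identities of $f$ of length $\ell$. For $o\in\mathfrak a$ and $t\in I_1$ we have
$$F_t\,\mu(o,t+1)\subseteq N_{t+\ell},$$
so $\mu(o,t+1)$ has rank at most $2s$. The minors of $\mu(o,x)$ of order $2s+1$ have degree at most $(2s+1)\ell D<|I_1|$, so they vanish identically. Thus $\mu(o,x)$ has rank at most $2s$ over $\mathbb Q(x)$.

**Step 2: a few identities account for all of them.** For $t\in I_1$, the space
$$S_t=\sum_{o\in\mathfrak a}F_t\,\mu(o,t+1)$$
has dimension at most $s$, so at most $s$ of its summands span it. The tuples in $\mathfrak a^s$ whose summands span $S_t$ therefore form a nonempty Zariski-open set. Since $\mathbb Q$ is infinite, one tuple $(o_1,\dots,o_s)$ works for all $t\in I_1$. Put
$$Z_0=\{\boldsymbol v\in\mathbb Q(x)^{n'}:o_1\cdot\boldsymbol v=\dots=o_s\cdot\boldsymbol v=0\}.$$

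By Step 1, $Z_0$ has codimension at most $2s^2$. By Cramer's rule, it has a basis $\mathcal B$ of polynomial vectors of degree at most $2s^2\ell D$. For $\boldsymbol v\in\mathcal B$ and $t\in I_1$, the space $S_t$ annihilates $\boldsymbol v(t+\ell+1)$. Consequently,
$$\varphi(o\cdot\boldsymbol v)(u)=0\qquad\text{for all }o\in\mathfrak a,\ \boldsymbol v\in\mathcal B,\ |u|\in I_1.\tag{6}$$

**Step 3: the errors span a small invariant subspace.** Let $K_j$ be the $\mathbb Q(x)$-span of the vectors $wo\cdot\boldsymbol v$ with $|w|\le j$, $o\in\mathfrak a$ and $\boldsymbol v\in\mathcal B$. For $j\le s+1$ these generators have degree at most
$$2s^2\ell D+\ell D+(s+1)D\le4\ell^3D.$$
By (6), for every $t\in I_2$ their values at $t+1$ are annihilated by $F_t$, and so span a space of dimension at most $s$. Their minors of order $s+1$ have degree at most $4\ell^4D<|I_2|$, and so vanish identically.

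Hence $\dim K_{s+1}\le s$, and two consecutive terms of $K_0\subseteq\dots\subseteq K_{s+1}$ agree. It follows that $K_s$ is invariant. By semilinearity, it contains $o\cdot Z_0$ for every $o\in\mathfrak a$.

Choose a basis of $K_s$ among its generators, and a nonzero maximal minor of this basis. Some $t'$ among the first $4\ell^4D+1$ elements of $I$ is such that this minor does not vanish at $t'+1$; note that $t'\in I_2$. The coordinates of any polynomial vector $\boldsymbol v\in K_s$ then have no pole at $t'+1$. So $\varphi(\boldsymbol v)$ vanishes on all words of length $t'$. Put $t_0=t'+k$. Both $t_0$ and $t_0+2\ell$ lie in $I$.

**Step 4: the subspace $K$.** Let
$$K^{(j)}=\{\boldsymbol v\in\mathcal T: w\cdot\boldsymbol v\in K_s\text{ for all }w\text{ of length }j\}.$$
These subspaces increase with $j$. Moreover, $K^{(j+1)}$ consists of the $\boldsymbol v\in\mathcal T$ with $\sigma\cdot\boldsymbol v\in K^{(j)}$ for every letter $\sigma$. Since $\dim\mathcal T\le k$, the chain is stationary from $j=k$. So $K=K^{(k)}$ is invariant and contains every $K^{(j)}$.

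If $\boldsymbol v\in K$ is polynomial, $|u|=t'$ and $|w|=k$, then $\varphi(\boldsymbol v)(uw)=\varphi(w\cdot\boldsymbol v)(u)=0$. This proves the third item.

**Step 5: the subspace $Z$.** Let $Z^{(j)}$ consist of the $\boldsymbol v\in\mathcal T$ such that $ow\cdot\boldsymbol v\in K$ for all identities $o$ of length at most $\ell_0$ and all words $w$ of length at most $j$. These subspaces decrease with $j$ and contain $K$. Moreover, $Z^{(j+1)}$ consists of the $\boldsymbol v\in Z^{(0)}$ with $\sigma\cdot\boldsymbol v\in Z^{(j)}$ for every letter $\sigma$. This chain is also stationary from $j=k$. So $Z=Z^{(k)}$ is invariant and satisfies the second item.

Finally, let $\boldsymbol v\in Z_0\cap\mathcal T$. Let $o$ be an identity of length at most $\ell_0$, and let $|w|\le k$. For every word $u$ of length $j=\ell-|o|-|w|$, the combination $uow$ belongs to $\mathfrak a$, so $u\cdot(ow\cdot\boldsymbol v)\in K_s$. Hence $ow\cdot\boldsymbol v\in K^{(j)}\subseteq K$. We conclude that $Z_0\cap\mathcal T\subseteq Z$, which proves the first item. ∎
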